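# Spurious Drops in Cross-Validated SNP Error Curves

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Coppejans and Gallant truncate the SNP density estimator at the last abrupt drop of a cross-validated estimate of its integrated squared error (ISE) curve. They prove that this estimate is uniformly accurate when the number $J$ of folds is fixed. We determine how fast $J$ may grow. Let location and scale be fitted, and let the estimator's floor constant $\epsilon$ avoid a countable subset of $(0,1)$. For nondecreasing $J_n$, their almost sure guarantee, with a term $n^{-1+\zeta}$ in place of their assumed lower bound on ISE, holds for all densities bounded by one if and only if $J_n=n^{o(1)}$.

The counterexample is the standard normal density. For even degree $K\ge2$, sufficiently small $\epsilon$, and $J$ polynomially larger than $n^{1/(K+2)}$, the estimated curve has infinitely often a drop of order $J^{1/2}n^{-1-1/(2K+4)}$ where the true curve is $O(1/n)$. This order is exact up to logarithms. Such drops raise the root mean squared error of leave-one-out to at least order $n^{-3/4-1/(2K+4)}$, against $n^{-1}$ up to logarithms for ten folds. A second example, with location and scale fixed and $0<\epsilon\le0.01$, shows that leave-one-out fails under their assumptions exactly as stated.

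Keywords: Cross-validation, leave-one-out, seminonparametric, SNP, singular information, lower bounds.

JEL Classification: C14, C52.

## 1 Introduction and Summary

The SNP density estimator of Gallant and Nychka (1987) multiplies a normal density by a squared polynomial of degree $K$ plus a small constant $\epsilon$, and fits the result by maximum likelihood. Coppejans and Gallant (2002), hereafter CG, choose $K$ by inspecting a cross-validated estimate of the ISE curve for its last abrupt drop. This rule needs the whole curve to be estimated well. Their Theorem 1 supplies that guarantee, almost surely and in relative error, for hold-out-sample cross-validation (CVH) with a fixed number of folds. They also use leave-one-out cross-validation (CVL). It performs about as well in their simulations, but their theorem does not cover it.

There are good reasons to expect the theorem to extend. For linear series density estimators, Celisse (2014) shows that leave-one-out is the best leave-$p$-out estimate of risk, and Arlot and Lerasle (2016) find that variance falls as folds are added. O'Connell and Speiser (2026) reach a similar conclusion for general learners under regularity conditions.

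Unstable procedures behave differently (Breiman, 1996; Kearns and Ron, 1999). The work closest to ours is that of Nachum, Urbanke, and Weinberger (2025, 2026) on the majority vote classifier. With probability of order $J^{-1/2}$ the vote is so close that deleting one fold can reverse it, and the mean squared error of cross-validation is of order $\sqrt J/n$. We use the same mechanism of near ties. Their rule jumps between two fixed, distant hypotheses. The question here is whether a smooth, correctly specified likelihood can do such damage on the scale $1/n$ at which ISE is measured.

We show that the SNP likelihood does so for normal data, one of CG's test cases. For small $\epsilon$, the estimator of degree $K$ agrees to first order with a linear Hermite series of degree $K+2$ (Proposition 1). However, several separate branches of the model produce the same first-order fit. For even $K$, the maximizer jumps between branches as the sample Hermite moment of order $K+3$ passes near zero. The relative size of the jump is $n^{-1/(2K+4)}$, and cross-validation magnifies it by $\sqrt J$.

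Theorems 1 and 2 bound the resulting error from above and below, and the bounds match up to logarithms. The critical number of folds at degree $K$ is $n^{1/(K+2)}$. Taking $K$ large gives Theorem 3: for all but countably many $\epsilon$, CG's guarantee, in the form (2) below, extends to subpolynomially many folds and no further.

That the SNP information matrix is singular at the normal density is known. Amengual, Bei, and Sentana (2025) treat the associated normality test among their examples, and the chi-square limit in Proposition 1 is a version of that analysis for every degree. For information matrices of nullity one, Rotnitzky, Cox, Bottai, and Robins (2000) found slow parameter rates and competing modes separated by a higher-order score. Here the nullity is two when $K\ge2$. We describe all the branches and locate their ties to the accuracy of a single observation.

Section 2 fixes notation. Section 3 describes the model near the normal density, and Section 4 expands the estimator. Section 5 proves the results on cross-validation. Section 6 gives the second example, and Section 7 concludes.

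## 2 The Estimator and Its Error Curve

Fix $\epsilon\in[0,1)$ and put $q=1-\epsilon$. The model of degree $K$ consists of the densities
$$f=(p^2+\epsilon)\,g,\qquad \int p^2g=q,$$
where $g$ is any normal density and $p$ is a real polynomial of degree at most $K$. This is CG's model with location and scale fitted. We write $\phi$ for the standard normal density.

Let $X_1,X_2,\dots$ be independent with law $P$ and density $f_o\le1$. For $2\le J\le n$, split $\{1,\dots,n\}$ deterministically into folds $I_1,\dots,I_J$ whose sizes $n_j$ differ by at most one. Put $m=n/J$ and $\pi_j=n_j/n$. Let $\mathbb P_n$ and $P_j$ be the empirical measures of the sample and of fold $j$.

Let $\hat f_0$ maximize the likelihood of the whole sample and $\hat f_j$ that of the sample without fold $j$. Any measurable choice of global maximizers is allowed. As in CG's Section 5, the estimates are then capped at one. The cap is inactive on the events studied in our examples. The criteria are
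$$\mathrm{CVH}(K)=\sum_{j=1}^J\pi_j\Big(\int\hat f_j^2-2P_j\hat f_j\Big),\qquad \mathrm{CVL}(K)=\int\hat f_0^2-2\sum_{j=1}^J\pi_jP_j\hat f_j,$$
where CVL always has $J=n$. We write CV for either.

Put $v_j=\hat f_j-f_o$. The target $Q(K)$ is $\sum_j\pi_j\int v_j^2$ for CVH and $\int v_0^2$ for CVL. Following CG, we remove a term that does not depend on $K$ and define the error
$$\mathcal E(K)=\mathrm{CV}(K)-\Big(\int f_o^2-2\mathbb P_nf_o\Big)-Q(K).$$
Expanding the squares gives, for CVH,
$$\mathcal E(K)=-2\sum_{j=1}^J\pi_j(P_j-P)v_j. \tag{1}$$
For CVL there is the additional term $2P(v_0-\sum_j\pi_jv_j)$.

CG prove for fixed $J$ that $\sup_K|\mathcal E(K)|/Q(K)\to0$ almost surely, over $K\le C^*\sqrt n$. Their Assumption 2 says that $Q$ eventually exceeds $n^{-1+\zeta}$ for some $\zeta>0$. Without that assumption, their argument proves
$$\sup_{K\le C^*\sqrt n}\frac{|\mathcal E(K)|}{Q(K)+n^{-1+\zeta}}\to0\quad\text{a.s., for every }\zeta>0. \tag{2}$$
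This is the guarantee whose limits we study.

Until Theorem 3, $f_o=\phi$, the degree $K\ge1$ is fixed, and
$$d=K+2.$$
The letters $c,C$ denote positive constants that do not depend on $n$ or $J$. We write $\tilde O(x)$ for a quantity bounded in absolute value by $(\log n)^Cx$ for large $n$.

## 3 Hermite Coordinates at the Normal Density

For small $\theta=(a,b,\xi_1,\dots,\xi_K)\in\mathbb R^d$, let $g_\theta$ be the normal density proportional to $\phi(x)e^{-ax-bx^2}$, and let $R(x)=1+\sum_i\xi_ix^i$. Near $\phi$ the model consists of the densities $f_\theta=(qR^2/\int R^2g_\theta+\epsilon)g_\theta$, and
$$\log\frac{f_\theta}{\phi}=\tau_0-ax-bx^2+\log\{1+\tilde q(R^2-1)\}=\sum_{j\ge0}\tau_j(\theta)x^j. \tag{3}$$
Here $\tilde q=q/(q+\epsilon\int R^2g_\theta)$ is smooth in $\theta$ and equals $q$ at zero.

For $j\ge1$, let $T_j(\theta)$ be the coefficient of $x^j$ when $\tilde q$ is replaced by $q$. Define
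$$\delta_r\theta=(ra,r^2b,r\xi_1,\dots,r^K\xi_K),\qquad \rho(\theta)=\max\{|a|,|b|^{1/2},\max_i|\xi_i|^{1/i}\}.$$
Then $T_j(\delta_r\theta)=r^jT_j(\theta)$ for all real $r$. Put $T=(T_1,\dots,T_d)$ and
$$\mathcal S_\pm=\{s:T_1(s)=\dots=T_{d-1}(s)=0,\ \sqrt{d!}\,T_d(s)=\pm1\},\qquad \lambda_s=\sqrt{(d+1)!}\,T_{d+1}(s).$$

**DEFINITION 1** The degree $K$ is *regular* if $T$ vanishes only at zero and its Jacobian is invertible on $\mathcal S_+\cup\mathcal S_-$. A regular degree is *two-sided* if both sets are nonempty. It is *branched* if it is even and some $\lambda_s\ne0$.

For regular $K$ the sets $\mathcal S_\pm$ are compact and discrete, hence finite. For even $K$, the reflection $\delta_{-1}$ preserves each set and reverses the sign of $\lambda_s$. So at a branched degree, $\lambda_s$ takes at least two values on one of the sets.

**LEMMA 1**

(a) For each $K\ge1$ there is $\epsilon_K>0$ such that, for $0\le\epsilon<\epsilon_K$, the degree $K$ is two-sided, and is branched if even.

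(b) There is a countable set $E\subset(0,1)$ such that, for $\epsilon\notin E$, every even $K\ge2$ is regular and every $K\equiv2\pmod4$ is branched.

(c) If $K$ is even and regular, then $\mathcal S_+\cup\mathcal S_-$ is nonempty.

**Proof** Let $\Gamma(y)=\log\{1+q(y^2-1)\}$, with local inverse $F(u)=\{1+(e^u-1)/q\}^{1/2}=\sum_jF_ju^j$. With $u=ax+bx^2$, write $F(u)=\sum_jA_j(a,b)x^j$ and $\eta=R-F(u)=\sum_{j\ge1}\eta_jx^j$. Then
$$\sum_{j\ge1}T_jx^j=\Gamma(F(u)+\eta)-\Gamma(F(u))=\eta\int_0^1\Gamma'(F(u)+y\eta)\,dy.$$
The last integral is a power series with constant term $2q$. Hence $T_1=\dots=T_{d-1}=0$ exactly when $\xi_i=A_i$ for $i\le K$ and $A_{d-1}=0$. At such a point,
$$T_d=-2qA_d,\qquad T_{d+1}=B(a,b):=-2qA_{d+1}-\Gamma''(1)F_1aA_d.$$

The Jacobian of $T$ there is an invertible triangular matrix times that of $(\eta_1,\dots,\eta_d)$. It is therefore invertible exactly when that of $(A_{d-1},A_d)$ is. By Euler's identity $(a\partial_a+2b\partial_b)A_j=jA_j$, regularity is equivalent to
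$$A_d\ne0\ \text{ and }\ \nabla A_{d-1}\ne0\quad\text{at each real zero }(a,b)\ne0\text{ of }A_{d-1}. \tag{4}$$
Each such zero dilates to a point of $\mathcal S_\pm$, the sign being that of $-A_d$. For even $K$ the point $(0,1)$ is a zero, which proves (c).

Let $\epsilon=0$. Then $F(u)=e^{u/2}$, so
$$jA_j=\tfrac a2A_{j-1}+bA_{j-2},\qquad \partial_aA_j=\tfrac12A_{j-1},\qquad A_j(2y,-1)=He_j(y)/j!,$$
where $He_j$ is the monic Hermite polynomial. Consecutive $A_j$ have no common zero in $\mathbb C^2\setminus\{0\}$. For $b\ne0$ this follows by running the recurrence down to $A_0=1$, and for $b=0$ from $A_j=(a/2)^j/j!$. Thus (4) holds. The recurrence also gives $B=d\,aA_d/(d+1)$ at zeros of $A_{d-1}$.

The polynomial $He_d$ alternates in sign on the $d-1\ge2$ real zeros of $He_{d-1}$, and some of these zeros are nonzero. This proves (a) at $\epsilon=0$. By compactness of $\{\rho=1\}$ and the implicit function theorem, the conclusions persist for small $\epsilon$.

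For (b), let $K$ be even. The polynomial $A_{d-1}(1,b)$ has degree $K/2$ and leading coefficient $(d/2)F_{d/2}$. Multiply $F_{d/2}$ by its resultants with $A_d(1,b)$, $B(1,b)$, and $\partial_bA_{d-1}(1,b)$. The product is a rational function of $\epsilon$. By the preceding paragraphs and Euler's identity it is nonzero at $\epsilon=0$, so it has finitely many zeros.

Away from them, (4) holds for $a\ne0$ by dilation. It holds for $a=0$ because there $A_d=F_{d/2}b^{d/2}$ and $\partial_aA_{d-1}=(d/2)F_{d/2}b^{d/2-1}$. If $K/2$ is odd, $A_{d-1}(1,b)$ has a real root, at which $B\ne0$. Let $E$ be the union over $K$ of the exceptional values. □

CG compute with $\epsilon=10^{-5}$. At that value, for $j\le6$, the coefficients of $A_j$ differ from those at $\epsilon=0$ by relative amounts below $2\times10^{-5}$. At the zeros of $He_3$, the polynomial $He_4$ takes the values $3$ and $-6$. At those of $He_5$, the polynomial $He_6$ takes approximately $-15$, $23.2$, and $-103.2$. The perturbation preserves these signs, the simplicity of the zeros, and $B\ne0$ at the zeros with $a\ne0$ for $K=2$. So degree 2 is two-sided and branched and degree 4 is regular, as Theorems 1 and 2 require for $K=2$.

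Now let $h_k=He_k/\sqrt{k!}$, fix an integer $M\ge4d$, and put $h=(h_1,\dots,h_M)$. Define $\beta_0(\theta)$ and $\beta(\theta)\in\mathbb R^M$ by
$$\sum_{j\le M}\tau_jx^j=\beta_0+\langle\beta,h(x)\rangle.$$
For a vector in $\mathbb R^M$, one prime denotes its first $d$ coordinates and two primes denote the rest. The unit vectors are $e_k$.

Let $N$ be any integer with $N\le n\le2N$. Except at the end of the proof of Theorem 2, one may take $N=n$. Put
$$w=N^{-1/(2d)},\qquad t=\sqrt N\beta,\qquad \psi(u)=|u|^{1+1/d}.$$
Let $L$ be a sufficiently large fixed power of $\log N$. Let $\Theta_N$ be the set of $\theta$ in a small fixed neighborhood of zero with $|t'|\le L$. Finally, let $D_\pm=\{t':|t'|\le L,\ \pm t_d\ge w\}$.

**LEMMA 2** Let $K$ be regular.

(a) For small $\theta$, $\rho\le C\max_{k\le d}|\beta_k|^{1/k}$ and $|\beta''|\le C\rho^{d+1}$. On $\Theta_N$, $\rho=\tilde O(w)$ and $t''=\tilde O(w^2+w|t_d|)$.

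(b) For large $N$, the part of $t(\Theta_N)$ above $D_\pm$ is a union of graphs $t'\mapsto t''$ over $D_\pm$, one for each $s\in\mathcal S_\pm$. We call them branches. Each has Lipschitz constant $\tilde O(w)$.

(c) On branch $s$, where $|t_d|\ge1/2$, we have $t''=w\lambda_s\psi(t_d)e_{d+1}$ up to a remainder that is $\tilde O(w^2)$ together with its first derivatives.

**Proof** The monomial $x^j$ is $\sqrt{j!}\,h_j$ plus lower-order terms. So for $k\ge1$,
$$\beta_k(\delta_r\vartheta)=r^kB_k(\vartheta,r),\qquad B_k(\vartheta,0)=\sqrt{k!}\,T_k(\vartheta),$$
with $B_k$ smooth for bounded $\vartheta$ and small $r$. On $\{\rho(\vartheta)=1\}$, the vector $(B_1,\dots,B_d)$ is bounded away from zero. This gives the first two bounds in (a), and hence $\rho=\tilde O(w)$ on $\Theta_N$. Separating $k<d$ from $k=d$ gives $t''=\tilde O(w^{2d/(d-1)}+w\psi(t_d))$, which completes (a).

For $t'\in D_\pm$, set $r=w|t_d|^{1/d}$ and $y_k=w^{d-k}t_k|t_d|^{-k/d}$ for $k<d$. Then $r=\tilde O(w)$ and $y=\tilde O(w^{1/d})$. The point $\theta=\delta_r\vartheta$ lies above $t'$ exactly when
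$$(B_1,\dots,B_d)(\vartheta,r)=(y,\pm1).$$
By (a), such $\vartheta$ are bounded, so by compactness they are close to $\mathcal S_\pm$. The implicit function theorem gives exactly one smooth solution near each $s\in\mathcal S_\pm$. Along it,
$$t_k=r^{k-d}|t_d|\,\chi_{s,k}(y,r)\qquad(k>d),$$
where $\chi_{s,k}$ is smooth and $\chi_{s,d+1}(0,0)=\lambda_s$. Now use
$$|t_d|\frac{\partial y_k}{\partial t_k}=r^{d-k},\qquad t_d\frac{\partial y_k}{\partial t_d}=-\frac kd\,y_k,\qquad t_d\frac{\partial r}{\partial t_d}=\frac rd.$$
These show that $\nabla t_k=O(r^{k-d})$, which proves (b) because $D_\pm$ is convex. Where $|t_d|\ge1/2$, both $(y,r)$ and its derivatives are $\tilde O(w)$, which proves (c). □

## 4 An Expansion of the Estimator

Let $z^0=\sqrt N\,\mathbb P_nh$, and let $z^j$ be $\sqrt N$ times the mean of $h$ over the sample without fold $j$. Put
$$\Lambda(\theta,z)=\langle t,z\rangle+N\beta_0,\qquad \|v\|_*=\int\Big(|v|+\Big|\frac{dv}{dx}\Big|\Big)dx.$$

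**LEMMA 3** Let $K$ be regular. Uniformly on $\Theta_N$,
$$\Lambda(\theta,z)=\tfrac12|z|^2-\tfrac12|t-z|^2+\tilde O(N^{-1/2}), \tag{5}$$
$$\big\|\sqrt N(f_\theta-\phi)-\langle t,h\rangle\phi\big\|_*=\tilde O(N^{-1/2}). \tag{6}$$
There is an event $\Omega_n$ of probability $1-O(n^{-3})$ on which the following hold for all $j$ and all absolutely continuous $v$.

(a) $(\mathbb P_n-P)v=\tilde O(n^{-1/2})\|v\|_*$ and $(P_j-P)v=\tilde O(m^{-1/2})\|v\|_*$.

(b) $z^0=\tilde O(1)$, and
$$z^j-z^0=-\frac{\sqrt N}{n}\sum_{i\in I_j}h(X_i)+\tilde O(J^{-1})=\tilde O(J^{-1/2}).$$

(c) For $0\le j\le J$, $\hat f_j=f_{\theta^j}$, where $\theta^j\in\Theta_N$ maximizes $\Lambda(\cdot,z^j)$ over $\Theta_N$ to within $O(1/N)$.

**Proof** The function (3) is analytic and bounded on the complex disc $|x|\le c/\rho$. On $|x|\le\log n$, its Taylor remainder after degree $M$ is therefore $\tilde O(w^{M+1})=O(N^{-2})$, as is the derivative of that remainder. Outside this interval, the Gaussian tails make all the integrals below smaller than any power of $n$. Exponentiating and using $\int f_\theta=1$ gives $\beta_0=-\frac12|\beta|^2+\tilde O(N^{-3/2})$. Both (5) and (6) follow.

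Include in $\Omega_n$ the condition $\max_i|X_i|\le\log n$. Include also the condition that, on the whole sample and on each fold $I$, the empirical distribution function is within $|I|^{-1/2}\log n$ of the true one. The Dvoretzky–Kiefer–Wolfowitz inequality gives the required probability, and integration by parts gives (a). Applying the same bound to $h$, held constant outside $[-\log n,\log n]$, gives $z^0=\tilde O(1)$ and $P_jh=\tilde O(m^{-1/2})$. Then (b) follows from
$$z^j-z^0=\frac{n_j}{n-n_j}\big(z^0-\sqrt NP_jh\big).$$

For (c), let $\mu$ and $\sigma$ be the location and scale of $g$. Every density in the model is at most $C\sigma^{-1}e^{-(x-\mu)^2/(4\sigma^2)}$. By (b), each training sample has mean near zero and variance near one. Comparing likelihoods with $\phi$ thus confines the parameters of every maximizer to a fixed compact set.

We next use the usual bracketing argument (Wong and Shen, 1995). On the compact set, densities are Lipschitz in their parameters with an integrable envelope. So there are $n^C$ functions $\bar f$ such that each $f$ has some $\bar f\ge f$ with $\int(\bar f-f)\le n^{-2}$. If $\|\sqrt f-\sqrt\phi\|_2\ge n^{-1/2}\log n$, then
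$$\int\sqrt{\bar f\phi}\le1-\frac{\log^2n}{2n}+\frac1n.$$
Each training sample has at least $n/3$ points. Markov's inequality for $\prod_i(\bar f/\phi)^{1/2}(X_i)$ and a union bound show that, with probability $1-O(n^{-3})$, all the maximizers are within Hellinger distance $n^{-1/2}\log n$ of $\phi$.

The identity $(p^2+\epsilon)g=\phi$ forces $g=\phi$ and $p$ constant. By compactness, each maximizer is therefore $f_\theta$ with $\theta$ small. Restricting to $[-1,1]$ and using Lemma 2(a),
$$\|\sqrt{f_\theta}-\sqrt\phi\|_2\ge c|\beta'|-C\rho^{d+1}\ge c|\beta'|/2.$$
Hence $\theta^j\in\Theta_N$. On $\Theta_N$, the Taylor bound shows that $N$ times the training mean of $\log(f_\theta/\phi)$ equals $\Lambda(\theta,z^j)+O(1/N)$. □

Write $t^j=t(\theta^j)$. Call a point of a set a *near projection* of $z$ if its squared distance from $z$ is minimal to within $\tilde O(N^{-1/2})$. By (5), on $\Omega_n$ the point $t^j$ is a near projection of $z^j$ on $t(\Theta_N)$.

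**LEMMA 4** Let $K$ be regular, let $|z|\le L-1$, and suppose that the set $\mathcal S_\pm$ with the sign of $z_d$ is nonempty.

(a) Every near projection of $z$ on $t(\Theta_N)$ equals $(z',0)+\tilde O(w)$.

(b) Suppose also that $K\ge2$ and that $z$ ranges over a fixed compact box on which $|z_d|\ge1$. Put $\Psi(z)=\psi(z_d)z_{d+1}$. Every near projection of $z$ on a branch $s\in\mathcal S_\pm$ equals
$$(z',0)+w\lambda_s\nabla\Psi(z)+\tilde O(w^2). \tag{7}$$
The maximum of $\Lambda(\cdot,z)$ on that branch is
$$V_s(z)=\tfrac12|z'|^2+\psi(z_d)\{w\lambda_sz_{d+1}+w^2\mu_s(z)\}, \tag{8}$$
where $\mu_s$ and its Lipschitz constant are $\tilde O(1)$.

**Proof** (a) Let $\hat t$ be the near projection and put $\ell=|\hat t'-z'|$. Say $z_d\ge0$, and choose $t'\in D_+$ within $w$ of $z'$. If $\hat t'\in D_+$, let $t$ lie above $t'$ on the same branch as $\hat t$. Otherwise use any branch, and note that $|\hat t_d|+|t_d|\le\ell+3w$.

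Lemma 2(b) in the first case, and Lemma 2(a) in the second, give $|\hat t''-t''|=\tilde O(w)(\ell+w)$. Comparing squared distances yields
$$\ell^2\le w^2+\tilde O(w)(\ell+w)+\tilde O(N^{-1/2}).$$
Thus $\ell=\tilde O(w)$, and $\hat t''=\tilde O(w)$ by Lemma 2(a).

(b) The same argument on a single branch confines $\hat t'$ to a ball of radius $\tilde O(w)$ about $z'$. We may take this ball to contain $t^*=z'+w\lambda_s\,\partial_d\Psi(z)e_d$. On the ball, Lemma 2(c) and completion of the square show that $|t-z|^2-|t'-t^*|^2$ has Lipschitz constant $\tilde O(w^2)$ in $t'$. Hence
$$|\hat t'-t^*|^2\le\tilde O(w^2)|\hat t'-t^*|+\tilde O(N^{-1/2}).$$
Since $N^{-1/2}=w^d\le w^4$, this and Lemma 2(c) give (7).

Substitution in (5) shows that $V_s-\frac12|z'|^2-w\lambda_s\Psi=\tilde O(w^2)$. Moreover $V_s$ is a maximum of affine functions of $z$. It is therefore convex, and its gradient is almost everywhere the maximizing $t$. By (7), the same difference has gradient $\tilde O(w^2)$. This proves (8). □

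To first order, then, the estimator is linear.

**PROPOSITION 1** Let $f_o=\phi$ and let $K$ be two-sided. With probability $1-O(n^{-3})$,
$$\Big\|\hat f_0-\phi\Big(1+\sum_{k=1}^{K+2}(\mathbb P_nh_k)h_k\Big)\Big\|_*=\tilde O\big(n^{-1/2-1/(2K+4)}\big).$$
Twice the log likelihood ratio of the degree $K$ model against the normal family converges in law to $\chi^2_K$.

**Proof** Take $N=n$. The expansion follows from (6) and Lemma 4(a). By (5), $2\sum_i\log(\hat f_0/\phi)(X_i)=\sum_{k\le d}(z^0_k)^2+o_p(1)$. The corresponding quantity for the normal family is $(z_1^0)^2+(z_2^0)^2+o_p(1)$. Subtract and apply the central limit theorem. □

## 5 Cross-Validation

Put $H=h_{d+1}$, which is an odd function when $K$ is even, and
$$S_j=m^{-1/2}\sum_{i\in I_j}H(X_i),\qquad W_j=m^{-1/2}\sum_{i\in I_j}(H\phi)(X_i),\qquad \Delta_n=J^{1/2}\,n^{-1-1/(2K+4)}.$$

**LEMMA 5** Let $K$ be regular. Suppose that $\Omega_n$ holds and that
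$$t^j=t^\circ+\sigma_je_{d+1}+\tilde O(\alpha),\qquad 0\le j\le J,$$
where $t^\circ=\tilde O(1)$ and $\alpha\ge J^{-1/2}$. If $K$ is odd, suppose that all $\sigma_j=0$. Then, for either criterion,
$$\mathcal E(K)=-2\sqrt{\frac J{nN}}\;\frac1J\sum_{j=1}^J\sigma_jW_j+\tilde O\Big(\frac{\alpha\sqrt J}n\Big).$$

**Proof** Insert (6) in (1). Since $\sum_j\pi_jP_j=\mathbb P_n$, Lemma 3(a) shows that the common term $t^\circ$ contributes $\tilde O(1/n)$. The remainders contribute $\tilde O(\alpha/\sqrt{nm})=\tilde O(\alpha\sqrt J/n)$. For even $K$ we have $P(H\phi)=0$, so the terms in $\sigma_j$ give the displayed sum.

In the additional CVL term, $t^\circ$ cancels and the terms in $\sigma_j$ integrate to zero. What remains is $\tilde O(\alpha/\sqrt n)$, which is the stated order because $J=n$. □

**THEOREM 1** Let $f_o=\phi$ and let $K$ be two-sided. For either criterion and any $2\le J\le n$, with probability $1-O(n^{-3})$,
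$$\mathcal E(K)=\tilde O(n^{-1}+\Delta_n).$$

**Proof** By Lemmas 3(b) and 4(a), Lemma 5 applies with $\sigma_j=0$ and $\alpha=J^{-1/2}+w$. □

The next theorem shows that the term $\Delta_n$ is attained, and that it appears as a drop in the estimated curve.

**THEOREM 2** Let $f_o=\phi$, let $K$ be branched and $K+2$ regular, and fix $\kappa>1/(K+2)$. For either criterion there are $c,C>0$ such that the event
$$\mathcal E(K)\ge c\Delta_n,\qquad \mathrm{CV}(K)-\mathrm{CV}(K+2)\ge c\Delta_n,\qquad Q(K)+Q(K+2)\le C/n \tag{9}$$
has the following properties.

(a) It has probability at least $cJ^{-1/2}$ whenever $n$ is large and $J\ge n^\kappa$.

(b) If $J_n\ge n^\kappa$ throughout infinitely many intervals $[N,2N]$, it occurs infinitely often almost surely.

**Proof** Use $M=4(d+2)$ for both degrees, and let $\Omega_n$ serve for both. We consider only $n$ with $J\ge n^\kappa$, so that $n\Delta_n$ exceeds a positive power of $n$.

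*Step 1: the ties.* Choose a sign for which $\lambda_s$ takes distinct values $\lambda^{(1)}<\dots<\lambda^{(p)}$ on $\mathcal S_\pm$, with $p\ge2$. Let $z^*_d=\pm2$ with that sign. By Lemma 1(c), choose $z^*_{d+2}=\pm2$ with a sign for which degree $K+2$ has a branch. Let $z^*_{d+3}=2$, and let all other coordinates of $z^*$ be zero. Denote by $\mathcal R_u$ the cube with center $z^*$ and half-width $u$.

For $z\in\mathcal R_1$ and $1\le l<p$, define
$$\gamma_l(z)=w\min_{s:\,\lambda_s>\lambda^{(l)}}\ \max_{\bar s:\,\lambda_{\bar s}\le\lambda^{(l)}}\frac{\mu_{\bar s}(z)-\mu_s(z)}{\lambda_s-\lambda_{\bar s}}.$$
This is a nonrandom function that depends on $N$ but not otherwise on $n$ or $J$. Both it and its Lipschitz constant are $\tilde O(w)$.

Suppose that $\Omega_n$ holds and $z^j\in\mathcal R_1$. By Lemma 4(a), $t^j$ lies on some branch $s_j$. By Lemma 3(c), this branch maximizes (8) to within $O(1/N)$. Consequently
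$$\lambda_{s_j}\le\lambda^{(l)}\iff z^j_{d+1}<\gamma_l(z^j), \tag{10}$$
unless $|z^j_{d+1}-\gamma_l(z^j)|\le C/(Nw)$.

Write $z=z^0$. For an arbitrary fixed $R_0>0$, define the near tie
$$\mathcal A_n=\{z\in\mathcal R_{1/2},\ |z_{d+1}-\gamma_1(z)|\le R_0J^{-1/2}\}.$$
Steps 2 and 3 show that (9) holds on $\mathcal A_n$ outside an event of probability $O(n^{-3})$.

*Step 2: the error at degree $K$.* On $\mathcal A_n\cap\Omega_n$, every $z^j$ lies in $\mathcal R_1$ and has $z^j_{d+1}=\tilde O(w+J^{-1/2})$. By (7),
$$t^j=(z',0)+w\psi(z_d)\lambda_{s_j}e_{d+1}+\tilde O(w^2+J^{-1/2}).$$
Lemma 5 gives
$$\mathcal E(K)=2w\psi(z_d)\sqrt{\frac J{nN}}\Big(-\frac1J\sum_j\lambda_{s_j}W_j\Big)+o(\Delta_n). \tag{11}$$

Put $\omega=\sqrt{Nm}/n$, which lies between $(2J)^{-1/2}$ and $J^{-1/2}$, and put $u_l=\{z_{d+1}-\gamma_l(z)\}/\omega$. Then $|u_1|\le2R_0$. By Lemma 3(b) and the Lipschitz bound on $\gamma_l$,
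$$\{z^j_{d+1}-\gamma_l(z^j)\}/\omega=u_l-S_j+\tilde O(w+J^{-1/2}).$$
Also $1/(Nw\omega)\to0$. So (10) implies
$$\lambda_{s_j}=\lambda^{(p)}-\sum_{l<p}(\lambda^{(l+1)}-\lambda^{(l)})\mathbf 1\{S_j>u_l\}, \tag{12}$$
except for folds with $|S_j-u_l|\le o(1)$ for some $l$.

Because the $u_l$ are random, we need a uniform law of large numbers. The pairs $(S_j,W_j)$ are independent, have at most two distinct laws, and have uniformly bounded moments of each order. Fix $\eta>0$. With probability $1-O(n^{-3})$, the averages over $j$ of $W_j\mathbf 1\{S_j>u\}$ and of $|W_j|\mathbf 1\{S_j>u\}$ are within $\eta$ of their expectations for all $u$. To see this, bracket the indicators using finitely many quantiles of the two laws of $S_j$, control the brackets by Cauchy–Schwarz, and apply Rosenthal's inequality of high order, using $J\ge n^\kappa$.

The distribution functions of the $S_j$ are equicontinuous. Indeed each is continuous, and they converge uniformly to the normal distribution function as the fold size grows. The exceptional folds therefore contribute at most $C\eta+o(1)$ to the average in (11). Since $EW_j=0$, so does the constant $\lambda^{(p)}$ in (12).

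It remains to bound $E[W_j\mathbf 1\{S_j>u\}]$. Let $\Sigma$ be a sum of $n_j-1$ independent copies of $H(X)$, independent of $X\sim\phi$. Pairing $X$ with $-X$ gives
$$E[W_j\mathbf 1\{S_j>u\}]=\frac{n_j}{2\sqrt m}\,E\Big[|H(X)|\phi(X)\,\mathbf 1\{|\Sigma-u\sqrt m|<|H(X)|\}\Big].$$
This is continuous in $u$, and it is strictly positive for every $u$ and every fold size because $H$ is unbounded. As $m\to\infty$, the bivariate central limit theorem and uniform integrability show that it tends to $\phi(u)P(H^2\phi)$, locally uniformly in $u$. Hence it is at least some $c_0>0$ for $|u|\le2R_0$, whatever the fold size.

All these expectations are nonnegative, and the one at $u_1$ is at least $c_0$. By (12), the parenthesis in (11) is at least
$$c_0(\lambda^{(2)}-\lambda^{(1)})-C\eta-o(1).$$
Taking $\eta$ small gives $\mathcal E(K)\ge c\Delta_n$.

*Step 3: the error at degree $K+2$.* At this degree, $w$ is replaced by $\bar w=N^{-1/(2d+4)}$, and the coordinate that selects the branch is $z^j_{d+3}\ge1$. By (8), every sample selects a branch with the largest $\lambda_s$. By (7), Lemma 5 applies with all $\sigma_j=0$ and $\alpha=\bar w^2+J^{-1/2}$.

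Since $d>2$, the ratio $\bar w^2/w$ is a negative power of $N$. So $\mathcal E(K+2)=o(\Delta_n)$. At both degrees the $t^j$ are bounded, so (6) gives $Q(K)+Q(K+2)\le C/n$. Together with Step 2, this proves (9).

*Step 4: proof of (a).* Take $N=n$. We use the local limit theorem (Bhattacharya and Rao, 1976, Theorem 19.1). It states that if a random vector has mean zero, identity covariance, and a characteristic function with an integrable power, then the densities of its normalized sums converge uniformly to the standard normal density.

This applies to $h(X)$. By van der Corput's lemma (Stein, 1993, Chapter VIII), the integral of $e^{i\langle y,h(x)\rangle}$ over any subinterval of $[k,k+1]$ is at most $C(1+|k|)^C|y|^{-1/M}$ in modulus. Integrating by parts against $\phi$ and summing over $k$ bounds the characteristic function by $C|y|^{-1/M}$.

The density of $z$ is therefore bounded below on $\mathcal R_{1/2}$. Since $\gamma_1$ and its Lipschitz constant tend to zero, the set defining $\mathcal A_n$ has volume at least $cJ^{-1/2}$. This proves (a).

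*Step 5: proof of (b).* Hold $N$ fixed and let $n$ vary over $[N,2N]$. Put $z(n)=\sqrt N\,\mathbb P_nh$ and $G_n=z_{d+1}(n)-\gamma_1(z(n))$. We discard the event $\max_{i\le2N}|X_i|>\log N$, whose probability tends to zero.

By Donsker's theorem, the following has probability bounded away from zero. The path $z(n)$ stays in $\mathcal R_{1/4}$ for $N\le n\le3N/2$, while its coordinate $d+1$ moves from above $1/8$ to below $-1/8$. On this event $G_n$ changes sign, and its increments are $\tilde O(N^{-1/2})$.

For a suitable power $\ell$ of $\log N$, let $\nu$ be the first $n\ge N$ with $z(n)\in\mathcal R_{1/4}$ and $|G_n|\le\ell/\sqrt N$. This is a stopping time, and $P(\nu\le3N/2)\ge c$. On that event, uniformly for $k\le\ell^3$,
$$\frac\nu{\sqrt N}G_{\nu+k}=\frac\nu{\sqrt N}G_\nu+\sum_{i=1}^kH(X_{\nu+i})+\tilde O(w).$$

Apart from the last term, the right side is a centered random walk with unit variance, started within $2\ell$ of zero. It crosses zero within $\ell^3$ steps with probability tending to one. Its overshoot is tight uniformly in the starting point, by the renewal theorem and the finiteness of the mean ladder height (Feller, 1971, Sections XI.4 and XVIII.5). Thus, for a large constant $R_0$, the event
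$$\mathcal B_N=\{z(n)\in\mathcal R_{1/2}\text{ and }|G_n|\le R_0(2N)^{-1/2}\text{ for some }n\in[N,2N]\}$$
has probability bounded away from zero.

Along the given sequence of $N$, the event that $\mathcal B_N$ occurs infinitely often therefore has positive probability. It is invariant under finite permutations of the observations, so by the Hewitt–Savage law it has probability one. Since $J\le2N$, the event $\mathcal B_N$ implies $\mathcal A_n$ for some $n\in[N,2N]$. By Borel–Cantelli, the exceptional events of Steps 2 and 3 occur only finitely often. □

**COROLLARY 1** Let $f_o=\phi$, let $K\ge2$ be even, and let $\epsilon<\min(\epsilon_K,\epsilon_{K+2})$. For CVH with a fixed number of folds, $\{E\,\mathcal E(K)^2\}^{1/2}=\tilde O(n^{-1})$. For CVL and large $n$,
$$\{E\,\mathcal E(K)^2\}^{1/2}\ge c\,n^{-3/4-1/(2K+4)}.$$

**Proof** The cap makes $\mathcal E(K)$ bounded, so the first claim follows from Theorem 1. By Theorem 2(a), $E\,\mathcal E(K)^2\ge cJ^{-1/2}\Delta_n^2$. Set $J=n$. □

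We now return to general $f_o$ and let the degree vary.

**THEOREM 3** Let $\epsilon\in[0,1)\setminus E$, with $E$ as in Lemma 1, and let $J_n$ be nondecreasing. Then CVH with $J_n$ folds satisfies (2) for every density $f_o\le1$ if and only if
$$\frac{\log J_n}{\log n}\to0.$$
When this condition fails, and also for CVL, the supremum in (2) is almost surely unbounded in $n$ at $f_o=\phi$ for all sufficiently small $\zeta$.

**Proof** Sufficiency is CG's argument with the dependence on $J$ retained. Given its training sample, $v_j$ satisfies $|v_j|\le1$ and $Pv_j^2\le\int v_j^2$. Apply Bernstein's inequality, take a union bound over $j$ and $K$, and average over folds using Jensen's inequality. With probability $1-O(n^{-3})$,
$$|\mathcal E(K)|\le C\sqrt{\frac{Q(K)J\log n}n}+C\,\frac{J\log n}n\qquad\text{for all }K\le C^*\sqrt n.$$
If $J_n=n^{o(1)}$, this gives (2).

Otherwise there is $\kappa>0$ with $J_N\ge(2N)^\kappa$ for infinitely many $N$. By monotonicity, $J_n\ge n^\kappa$ throughout the corresponding intervals $[N,2N]$. Choose $K\equiv2\pmod4$ with $1/(K+2)<\kappa$. Lemma 1(b) and Theorem 2(b) show that, almost surely and infinitely often,
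$$Q(K)\le C/n,\qquad \mathcal E(K)\ge c\,n^{-1+\zeta_0},\qquad \zeta_0=\tfrac12\Big(\kappa-\frac1{K+2}\Big).$$
Take any $\zeta<\zeta_0$. □

## 6 An Extension

The normal density does not satisfy CG's Assumption 2, and CG develop their theory with location and scale fixed at zero and one. Neither restriction rescues leave-one-out. Their Assumption 1 holds whenever $f_o=\epsilon\phi+g_o^2e^{-x^2/2}$ is continuously differentiable, has a largest mode, and has $g_o$ bounded.

**PROPOSITION 2** Let $0<\epsilon\le0.01$ and fix $g=\phi$ in the model. There is a density satisfying CG's Assumptions 1 and 2 for which CVL has $\limsup_n\mathcal E(1)/Q(1)>0$ almost surely.

**Proof** Let $f_o$ be $\epsilon\phi$ plus three smooth, even, nonnegative pieces.

- The first is supported on $|x|\le\sqrt\epsilon$ and is at least $1/2$ on $|x|\le\sqrt\epsilon/2$. It gives $f_o$ its largest mode, $f_o(0)=1$.
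- The second equals $\sin^2(e^{x^4})\phi(x)$ for $|x|\ge21$, is at most $\phi$, and vanishes for $|x|\le20$.
- The third places the remaining mass on $10\le|x|\le20$, with height below $1/2$.

Then $g_o$ is bounded, so Assumption 1 holds.

For Assumption 2, let $k=\lceil(\log n)^{1/4}\rceil$. For large $n$, the oscillations of $f_o$ on $[k,k+1]$ have length at most $1/n$. A density of degree $K$, capped or not, is monotone on all but $2K+1$ of them. On each of the others, its mean squared distance from $f_o$ is at least $c\phi(k+1)^2$. Thus every estimate with $K\le C^*\sqrt n$ has ISE at least $e^{-C\sqrt{\log n}}$.

The model of degree one is $f_\alpha=\{q(\cos\alpha+x\sin\alpha)^2+\epsilon\}\phi$, with $\alpha$ taken modulo $\pi$. The function $U(\alpha)=P\log(f_\alpha/\phi)$ is even. We have $U(0)=0$ and
$$U(\pi/2)\ge(2\sqrt\epsilon+\epsilon)\log\epsilon+0.79\log99>0.$$
Moreover,
$$U''(\pi/2)\ge P\,\frac{2q(\epsilon-qx^2)}{(qx^2+\epsilon)^2}-2\ge4.7-0.25-0.02-2>0.$$
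The first three numbers bound the contributions of the first piece, of $\epsilon\phi$, and of the other two pieces. So the maximizers of $U$ avoid both $0$ and $\pi/2$. By the uniform strong law, the sample maximizers approach this set.

Let $\ell_n$ be the log likelihood, and consider the difference between its maxima over $[0,\pi/2]$ and $[-\pi/2,0]$. The events that this difference is eventually positive, and eventually negative, are disjoint, exchangeable, and equally likely. By Hewitt–Savage both are null. Thus infinitely often the difference is zero or changes sign in one step.

For any $f$ in the model, put $\gamma=\ell_n(\hat f_0)-\ell_n(f)$. The estimate $\hat f_i$ does at least as well as $f$ without $X_i$, and no better than $\hat f_0$ with it. Hence $\hat f_i(X_i)\le e^\gamma f(X_i)$. Taking $f=\hat f_0$ also gives $\hat f_i(X_i)\le\hat f_0(X_i)$. By the uniform strong law, for bounded $\gamma$,
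$$\mathcal E(1)=\frac2n\sum_i(\hat f_0-\hat f_i)(X_i)+o(1)\ge2P(\hat f_0-e^\gamma f)_++o(1). \tag{13}$$

If the difference is zero infinitely often, use (13) with $\gamma=0$ and a maximizer $f$ from the other half. Otherwise, take a subsequence of sign changes along which the estimates at $n$ and $n+1$ converge to distinct densities $f$ and $\bar f$. Let $\gamma_n$ and $\bar\gamma_n$ be the margins by which each estimate beats the other on its own sample.

These margins are nonnegative, and their sum is the log ratio of the two estimates at $X_{n+1}$. The log ratio converges uniformly on the line, because $\epsilon>0$ and $\sin\alpha$ stays away from zero. Along a further subsequence, the margins therefore have limits with
$$\gamma+\bar\gamma\le\sup\log(\bar f/f)<\infty.$$
Either $\gamma=0$, in which case $P(f-\bar f)_+>0$, or $\bar\gamma<\sup\log(\bar f/f)$, in which case $P(\bar f-e^{\bar\gamma}f)_+>0$. Apply (13) at $n$ in the first case and at $n+1$ in the second. Since $Q(1)$ is bounded, the result follows. □

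## 7 Conclusion

CG preferred hold-out-sample cross-validation because it is cheaper and because they could justify it. For normal data, at even degrees and small $\epsilon$, it is also more accurate than leave-one-out in root mean square, by a power of $n$. The cause is a branching of the model that first-order asymptotics do not reveal. For all but countably many $\epsilon$, this branching limits the uniform guarantee (2) to subpolynomially many folds.

The lower bounds concern almost sure and mean squared accuracy of the curve. They arise from events whose probability we bound below only by a multiple of $J^{-1/2}$, and they are compatible with CG's simulations. We have not shown that leave-one-out fails in probability or that its minimizer is suboptimal. Under Assumption 2 as literally stated, we have settled the leave-one-out case but not intermediate polynomial numbers of folds.
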